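# When Is the Asymptotic Throughput of Rateless Broadcast a Guarantee for Finite Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter that uses an ideal rateless code with block size $K$ to reach $n\ge2$ receivers over independent, identically distributed Markov erasure channels. Yang and Shroff found the limit $\mathcal R(c)$ of the throughput as $n\to\infty$ with $K/\log n\to c$. On memoryless channels they showed that every finite system achieves at least $\mathcal R(K/\log n)$. We ask when this guarantee survives channel memory, and how badly it can fail.

The guarantee holds for all $n$, all $K$ and all Gilbert–Elliott (on/off) channels of capacity $\gamma$ if and only if $\gamma\ge1-e^{-C_E}=0.4385\ldots$, where $C_E$ is Euler's constant. For each smaller capacity we find the least constant that must be added to $\log n$. The supremum of the ratio of $\mathcal R(K/\log n)$ to the true throughput is exactly $1/\log2$ on Gilbert–Elliott channels. It lies between $l-11$ and $l+3$ on channels with memory $l$, and is at most $32/9$ on channels modulated by a finite reversible chain with nonnegative eigenvalues.

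## I. Introduction

In rateless broadcast, the transmitter encodes a block of $K$ packets and sends coded packets until each of the $n$ receivers has collected $K$ of them. It then moves to the next block. The throughput $\eta(n,K)$ is hard to compute when the channels have memory, because each block inherits the $n$ channel states left by the previous one.

Yang and Shroff [1] showed that $\eta(n,K)\to\mathcal R(c)$ when $K/\log n\to c$, where $\mathcal R$ is determined by the rate function of a single channel. For memoryless channels they also proved that
$$\eta(n,K)>\eta(n^\alpha,\alpha K),\qquad \alpha=2,3,\dots\tag{1}$$
Letting $\alpha\to\infty$ gives
$$\eta(n,K)\ge\mathcal R(K/\log n).\tag{2}$$
The infinite network is therefore the worst case, and a system designed with the asymptotic formula is safe at every size.

We ask whether this remains true with memory. On Gilbert–Elliott channels the answer depends on the capacity $\gamma$, for the following reason. When erasure bursts are very long, a block essentially lasts until all bursts in progress at its start have ended. About $(1-\gamma)n$ receivers are in a burst, so the block takes about $\log n+\log(1-\gamma)+C_E$ mean burst lengths. The asymptotic formula allows only $\log n$. We make this example rigorous and show that it identifies the exact threshold: once $\log(1-\gamma)+C_E\le0$, no choice of $n$, $K$ or burst length violates (2).

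### A. Related Work

Swapna, Eryilmaz and Shroff [2] identified $\log n$ as the critical order of $K$. Finite-size bounds were given by Cogill, Shrader and Ephremides [3], [4]; as explained in [1], they need conditions on $K$ and are not asymptotically tight. Xie and Weber [5] study block delay on memoryless channels.

The closest result is [1, Theorem 3]. For Gilbert–Elliott channels it states that
$$\eta(n,K)\ge\frac{K}{K+K_0}\,\mathcal R\!\left(\frac{K+K_0}{\log n}\right),\qquad K_0=\min\{m\ge0:(1-p_{10})^{m+1}\le p_{01}\}.\tag{3}$$
This is (2) when $p_{01}+p_{10}\ge1$. For positively correlated channels $K_0\ge1$, and $K_0$ diverges as the channel slows down. No finite-size bound for memory $l\ge2$ appears in [1].

Chernoff bounds with the exact Markov rate function are available from an arbitrary start, with a prefactor that depends on the chain [6], and from a stationary start for reversible chains [7]. The latter, together with Lemma 3 below, would give a Gilbert–Elliott bound with the harmonic number $H_n$ in place of $\log n$. That does not decide (2) for any capacity.

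Our sharper estimate adds an independent random variable to each receiver's completion time and then subtracts its mean from the maximum. The invariance property of this variable is the one used by Kingman [8] and Ross [9] for single-server queues. We also use the standard eigenvector martingale, as in [10].

### B. Key Contributions

- For Gilbert–Elliott channels of each capacity, we find the least nonnegative correction to $\log n$ that makes (2) valid. It vanishes exactly when $\gamma\ge1-e^{-C_E}$. Below this threshold, (1) can be reversed. (Theorem 1)
- For each $n$ and $K$, the best replacement for $\log n$ that is valid on all Gilbert–Elliott channels is $H_{n-1}$. An additive form of this bound strictly improves (3) whenever $K_0\ge1$. (Theorem 2)
- On channels with memory $l$, the worst factor by which (2) fails is $l+O(1)$. (Theorem 3)
- Under reversible modulation with nonnegative eigenvalues, that factor is bounded regardless of the number of states. (Theorem 4)

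Section II fixes the model. Sections III and IV state the results, and Section V illustrates them. Section VI contains the proofs, and Section VII concludes.

## II. System Model

We use the model of [1], with $n\ge2$ and natural logarithms throughout. Let $X_{it}=1$ if receiver $i$ gets the packet sent in slot $t$, and $X_{it}=0$ otherwise. The $n$ channels are independent and have the same transition law.

A channel has *memory* $l\ge1$ if the vector $Z_{it}$ of its last $l$ values is an irreducible aperiodic Markov chain on $\{0,1\}^l$. We write $\Pi$ for its transition matrix, $\pi$ for its stationary law, and $\gamma$ for the stationary success probability, which is the capacity. A *Gilbert–Elliott channel* is the case $l=1$, with transition probabilities $p_{01},p_{10}$ and $\gamma=p_{01}/(p_{01}+p_{10})$.

**Definition 1 (Block time).** For a block that begins in slot 1, let $T_i=\min\{t:\sum_{j=1}^tX_{ij}=K\}$ and $T=\max_iT_i$. Its initial state is $\mathcal E=(Z_{10},\dots,Z_{n0})$.

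**Definition 2 (Throughput).** Blocks are sent back to back, and $\eta(n,K)$ is $K$ times the long-run number of blocks completed per slot.

The initial states of successive blocks form a finite Markov chain. As in [1],
$$\eta(n,K)=K/\bar T(n,K),$$
where $\bar T(n,K)$ is the mean of $T$ under a stationary law of this chain. The choice of that law is immaterial. A block that starts later cannot end earlier, so the long-run rate is a shift-invariant function of the ergodic channel process.

**Definition 3 (Asymptotic throughput).** Let $\Pi_\theta$ be obtained from $\Pi$ by multiplying each transition into a success by $e^\theta$, and let $\rho$ denote the spectral radius. Put
$$\Lambda(\beta)=\sup_\theta\{\theta\beta-\log\rho(\Pi_\theta)\},\qquad \mathcal R(c)=\sup\{\beta\in[0,\gamma):c\Lambda(\beta)\ge\beta\}.$$
For $u>0$, let $B_K(u)=K/\mathcal R(K/u)$.

Inequality (2) thus says that $\bar T(n,K)\le B_K(\log n)$. We write $H_k=\sum_{j=1}^k1/j$ with $H_0=0$, and use $\preceq$ for the usual stochastic order.

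## III. Gilbert–Elliott Channels

Let $C_E=0.5772\ldots$ be Euler's constant, and put
$$\gamma^*=1-e^{-C_E}=0.4385\ldots,\qquad \Delta(\gamma)=\max\{0,\;C_E+\log(1-\gamma)\}.$$

**Theorem 1.**

1) On every Gilbert–Elliott channel of capacity $\gamma$, for all $n\ge2$ and $K\ge1$,
$$\eta(n,K)\ge\mathcal R\!\left(\frac{K}{\log n+\Delta(\gamma)}\right).$$

2) Fix $\gamma\in(0,\gamma^*)$, $K\ge1$ and $d\in[0,\Delta(\gamma))$. For all sufficiently large $n$, the channel with $p_{01}=\gamma/\sqrt n$ and $p_{10}=(1-\gamma)/\sqrt n$ satisfies
$$\eta(n,K)<\mathcal R\!\left(\frac{K}{\log n+d}\right).$$

*Proof:* See Section VI-A.

**Corollary 1.1.** Inequality (2) holds for all $n$, all $K$ and all Gilbert–Elliott channels of capacity $\gamma$ if and only if $\gamma\ge\gamma^*$.

*Proof:* Use part 1 when $\gamma\ge\gamma^*$, and part 2 with $d=0$ otherwise. ∎

**Corollary 1.2.** For every $\gamma\in(0,\gamma^*)$ and every $K$, there are an $n$ and a Gilbert–Elliott channel of capacity $\gamma$ such that $\eta(n,K)<\eta(n^\alpha,\alpha K)$ for all integers $\alpha\ge2$.

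*Proof:* Take $n$ and the channel from part 2 with $d=\Delta/2$, where $\Delta=\Delta(\gamma)$. Applying part 1 to the larger system gives
$$\eta(n,K)<\mathcal R\!\left(\frac K{\log n+\Delta/2}\right)\le\mathcal R\!\left(\frac{\alpha K}{\alpha\log n+\Delta}\right)\le\eta(n^\alpha,\alpha K).\qquad∎$$

Theorem 1 is optimal for each capacity. The next result is optimal for each network size.

**Theorem 2.** Let $a=-\log(1-p_{01})\in(0,\infty]$. On every Gilbert–Elliott channel, for all $n\ge2$ and $K\ge1$,
$$\bar T(n,K)\le B_K(\log n)+\frac{H_{n-1}-\log n}{a}\le B_K(H_{n-1}).\tag{4}$$
For each fixed $n$ and $K$, the last term cannot be replaced by $B_K(u)$ with $u<H_{n-1}$. Moreover, with the supremum taken over all Gilbert–Elliott channels,
$$\sup\frac{\mathcal R(K/\log n)}{\eta(n,K)}=\frac{H_{n-1}}{\log n}.\tag{5}$$

*Proof:* See Section VI-B.

**Remark 2.1.** The additive penalty in (4) is less than $C_E/p_{01}$, or $0.578$ mean burst lengths. In comparison, (3) reads $\bar T\le B_{K+K_0}(\log n)$, and by Lemma 1 below its penalty is at least
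$$K_0/\gamma=K_0(p_{01}+p_{10})/p_{01}.$$
If $K_0=1$, then $p_{01}+p_{10}\ge(1-p_{10})^2+p_{10}\ge3/4$. If $K_0\ge2$, Bernoulli's inequality gives $(K_0+1)(p_{01}+p_{10})\ge1$. In both cases the penalty is at least $2/(3p_{01})$. So the first bound in (4) is strictly better than (3) on every positively correlated channel.

## IV. Channels with Longer Memory

Define
$$\kappa_l=\sup\frac{\mathcal R(K/\log n)}{\eta(n,K)},$$
where the supremum runs over $n\ge2$, $K\ge1$ and all channels with memory $l$. The results of [1] give $\kappa_0=1$ for memoryless channels. Summing $\log(1+1/k)\ge(\log2)/k$ over $k<n$ shows that (5) is largest at $n=2$. Hence
$$\kappa_1=1/\log2=1.4426\ldots$$

**Theorem 3.** On every channel with memory $l\ge1$, for all $n\ge2$ and $K\ge1$,
$$\frac1{\eta(n,K)}\le\frac1{\mathcal R(K/H_n)}+l.\tag{6}$$
Furthermore, $l-11\le\kappa_l\le l+3$.

*Proof:* See Section VI-C.

The channels behind the lower bound are nearly periodic. Reversible modulation rules out such large losses. In a *modulated channel*, a hidden finite irreducible chain $Z_{it}$ has transition matrix $\Pi$. Given the hidden states, slots succeed independently with probabilities $\phi(Z_{it})$, where $\phi\not\equiv0$. Definition 3 applies with $\Pi_\theta=\Pi\,\mathrm{diag}(1-\phi+\phi e^\theta)$.

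**Theorem 4.** Consider a modulated channel for which $\Pi$ is reversible and has nonnegative eigenvalues. For all $n\ge2$, $K\ge1$ and $u>0$,
$$\eta(n,K)\ge(1-e^{-u})^n\,\mathcal R(K/u).\tag{7}$$
Consequently $\mathcal R(K/\log n)/\eta(n,K)\le32/9$. As $n\to\infty$, this ratio is at most $1+O(\log\log n/\log n)$, uniformly over $K$ and all such channels.

*Proof:* See Section VI-D.

The hypothesis covers every finite irreducible reversible continuous-time chain sampled once per slot, including birth–death fading models.

## V. Examples

### A. Example 1

Every symmetric Gilbert–Elliott channel has $\gamma=1/2>\gamma^*$, so it satisfies (2) without correction. Take $p_{01}=p_{10}=0.01$, for which $K_0=458$, with $K=32$ and $n=100$. Evaluating the two bounds, (3) guarantees a throughput of about $0.013$, while Theorem 1 guarantees about $0.042$.

### B. Example 2

High capacity does not restore (2) when $l=2$. Suppose that every erasure burst has length exactly two and is followed by at least two successes. After any two consecutive successes, a new burst starts with probability $p\in(0,1)$. The capacity $(1+p)/(1+3p)$ can take any value in $(1/2,1)$.

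Any $t$ consecutive slots contain at least $t/2-1$ successes, so $\mathcal R(c)\ge1/2$ for all $c>0$. However, inequality (12) below gives $\limsup_n\eta(n,1)\le1/3$.

## VI. Proofs

### A. Proof of Theorem 1

The proof rests on four lemmas. The first applies to all channels considered above.

**Lemma 1.** For $\theta>0$, let $s(\theta)=-\log\rho(\Pi_{-\theta})$. Then $0<s(\theta)\le\gamma\theta$, and
$$B_K(u)=\inf_{\theta>0}\frac{\theta K+u}{s(\theta)}.\tag{8}$$
In particular, $B_K(u)\le B_K(u')\le(u'/u)B_K(u)$ whenever $u\le u'$.

*Proof:* The function $\log\rho(\Pi_\theta)$ is convex and strictly increasing, with value $0$ and derivative $\gamma$ at the origin (see, e.g., [6]). This gives the bounds on $s$. It also gives $\Lambda(\beta)=\sup_{\theta\ge0}\{s(\theta)-\theta\beta\}$ for $\beta<\gamma$.

Put $\beta_0=\sup_{\theta>0}s(\theta)/(\theta+1/c)\le\gamma$. If $\beta<\beta_0$, some $\theta$ satisfies $s(\theta)-\theta\beta>\beta/c$. If $\beta_0<\beta<\gamma$, then $s(\theta)-\theta\beta\le\beta_0/c<\beta/c$ for all $\theta\ge0$. Hence $\mathcal R(c)=\beta_0$, which is (8). ∎

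Now consider a Gilbert–Elliott channel, and abbreviate
$$p=p_{10},\qquad r=p_{01},\qquad q=1-\gamma,\qquad \lambda=1-p-r,\qquad a=-\log(1-r).$$
From state 0, the time $G$ to the next success is geometric with parameter $r$. From state 1, that time $\tau$ equals $1$ with probability $1-p$, and is otherwise distributed as $1+G$.

Fix $\theta>0$ and write $s=s(\theta)$. The positive right eigenvector $(h_0,h_1)$ of $\Pi_{-\theta}$ satisfies
$$e^{-s}h_0=(1-r)h_0+re^{-\theta}h_1,\qquad e^{-s}h_1=ph_0+(1-p)e^{-\theta}h_1.$$
The first equation gives $s<a$ and $h_0/h_1=\mathbb Ee^{sG-\theta}$. The second then gives
$$\mathbb Ee^{s\tau-\theta}=1.\tag{9}$$

Set $Y_i=sT_i-\theta K$. Given $\mathcal E$, the $Y_i$ are independent. Each is a sum of $K$ independent terms distributed as $s\tau-\theta$, except that the first term is distributed as $sG-\theta$ if the channel starts in state 0.

If $\lambda\le0$, then $G\preceq\tau$, so $\mathbb Ee^{Y_i}\le1$. Jensen's inequality gives $\mathbb E\max_iY_i\le\log n$, and (8) yields $\bar T\le B_K(\log n)$, as already known from [1]. For the rest of this subsection, assume $\lambda>0$.

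Let $W$ denote an exponential variable of mean one, and define
$$\delta=1/\mathbb Ee^{s(G-1)}\in(0,1).$$
Since $G-1$ is distributed as $\lfloor W/a\rfloor$, we have $\delta\ge1-s/a$.

**Lemma 2.** If exactly $b$ channels start in state 0, and $N\sim\mathrm{Bin}(n-b,\delta)$, then
$$\mathbb E[sT-\theta K\mid\mathcal E]\le\mathbb EH_{b+N}-\delta.$$

*Proof:* Let $M$ be exponential of mean one with probability $\delta$, and zero otherwise. Let $\xi$ be either $s\tau-\theta$ or $sG-\theta$, independent of $M$.

Fix $y\ge0$, and let $k$ be the least integer with $sk-\theta>y$. Since $s\le\theta$, we have $k\ge2$. The event $\{\xi>y\}$ says that $\tau$ (or $G$) is at least $k$, and on this event the excess over $k$ is distributed as $G-1$. Therefore
$$\mathbb P(\xi>y)\le\delta\,\mathbb E[e^{\xi-y};\,\xi>y].$$
It follows that
$$\mathbb P(\xi+M>y)=\mathbb P(\xi>y)+\delta\,\mathbb E[e^{\xi-y};\,\xi\le y]\le\delta e^{-y}\,\mathbb Ee^\xi.$$
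By (9) and $\mathbb Ee^{sG-\theta}=e^{s-\theta}/\delta\le1/\delta$, this shows that
$$s\tau-\theta+M\preceq M,\qquad sG-\theta+M\preceq W.$$

Take independent copies $M_1,\dots,M_n$ of $M$, independent of the channels. Apply these two relations to the terms of $Y_i$, from the last to the first. We obtain $Y_i+M_i\preceq M$ if channel $i$ starts in state 1, and $Y_i+M_i\preceq W$ otherwise. The maximum of $k$ independent copies of $W$ has mean $H_k$, so
$$\mathbb E\big[\max_i(Y_i+M_i)\,\big|\,\mathcal E\big]\le\mathbb EH_{b+N}.$$

Finally, let $J$ be the first index maximizing $Y_i$. Then $\max_i(Y_i+M_i)\ge Y_J+M_J$. Here $Y_J=sT-\theta K$, and $M_J$ has mean $\delta$ because $J$ is independent of the $M_i$. ∎

**Lemma 3.** Given $\mathcal E$ and $T_1,\dots,T_n$, the channel states at the end of a block are independent, and channel $i$ is in state 0 with probability $q(1-\lambda^{T-T_i})$. Hence, in steady state, the number $b$ of channels that start a block in state 0 satisfies $b\preceq\mathrm{Bin}(n-1,q)$.

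*Proof:* Channel $i$ is in state 1 at its stopping time $T_i$. By the strong Markov property and independence across receivers, the continuations of the channels after these times are independent chains started from state 1. They are also independent of $(T_1,\dots,T_n)$. The $t$-step transition probability from 1 to 0 is $q(1-\lambda^t)\le q$. It vanishes for a receiver with $T_i=T$, and there is at least one such receiver. ∎

**Lemma 4.** We have $\bar T(n,K)\ge\bar T(n,1)$. Also, for $0<\varepsilon<1$,
$$aB_K(u)\le\frac{u+K(a+pe^a/\varepsilon)}{1-\varepsilon}.$$

*Proof:* By induction on $j$, on every sample path the $j$th block of size $K$ ends no earlier than the $j$th block of size one. This proves the first claim.

By (9), $s(\theta)$ is the inverse of the bijection $s\mapsto\log\mathbb Ee^{s\tau}$ from $(0,a)$ onto $(0,\infty)$. Choose $\theta$ with $s=(1-\varepsilon)a$. Then $\delta\ge\varepsilon$, and
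$$\theta=s+\log(1-p+pe^s/\delta)\le a+pe^a/\varepsilon.$$
Substitute this into (8). ∎

*Proof of Theorem 1, part 1:* Let $g=\min\{\gamma,\gamma^*\}$, so that $\Delta(\gamma)=C_E+\log(1-g)$. The bound in Lemma 2 increases with $b$. By Lemma 3 we may therefore replace $b$ by a $\mathrm{Bin}(n-1,1-g)$ variable.

With $v=g(1-\delta)$, the variable $b+N$ then becomes a sum of $n$ independent Bernoulli variables. Of these, $n-1$ have mean $1-v$ and one has mean $\delta$. Add them one at a time, using
$$\mathbb E\frac1{1+\mathrm{Bin}(k-1,1-v)}=\frac{1-v^k}{k(1-v)}.$$
This gives
$$s\bar T-\theta K\le\sum_{k=1}^{n-1}\frac{1-v^k}k+\frac{\delta(1-v^n)}{n(1-v)}-\delta.$$
Next use the standard estimate $H_{n-1}\le\log n+C_E-\frac1{2n}$, together with
$$\sum_{k=1}^{n-1}\frac{v^k}k\ge-\log(1-v)-\frac{v^n}{n(1-v)}.$$
The result is
$$s\bar T-\theta K-\log n-\Delta(\gamma)\le\log\Big(1+\frac{g\delta}{1-g}\Big)-\delta+\frac1n\left[\frac{\delta+(1-\delta)v^n}{1-v}-\frac12\right].\tag{10}$$

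We show that the right side is nonpositive. Put $A=0.2\delta+0.15\delta^2$. Since $g\le0.44$, we have $g/(1-g)\le0.8$. The inequality $\log(1+x)\le x-x^2/4$ on $[0,1]$ then shows that the first two terms on the right of (10) sum to at most $-A$.

Since $n\ge2$, the bracket is at most
$$\frac{\delta+0.2(1-\delta)^3}{0.56+0.44\delta}-\frac12.$$
This is at most $2A$, because
$$
\begin{aligned}
&(0.5+2A)(0.56+0.44\delta)-\delta-0.2(1-\delta)^3\\
&\qquad=0.08+0.044\delta-0.256\delta^2+0.332\delta^3\\
&\qquad\ge0.08-0.256\,\delta^2(1-\delta)\ \ge\ 0.08-0.064>0.
\end{aligned}
$$
The right side of (10) is thus at most $-A+2A/n\le0$. Hence $\bar T\le(\theta K+\log n+\Delta(\gamma))/s(\theta)$ for every $\theta>0$, and (8) completes the proof. ∎

*Proof of Theorem 1, part 2:* Here $r=\gamma n^{-1/2}$ and $p=qn^{-1/2}$. Consider blocks of size one, and put $t=\lceil(\log n)/(8a)\rceil$. From either initial state,
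$$\mathbb P(T_i>2t)\ge pe^{-2at}=\Theta(n^{-3/4}),\qquad \mathbb P(T_i>t)\le e^{-at}\le n^{-1/8}.$$
By independence and Markov's inequality, the following two events both hold with probability $1-O(n^{-1/16})$, uniformly in $\mathcal E$:

- $T>2t$;
- at most $n^{15/16}$ receivers have $T_i>t$.

Suppose they hold. By Lemma 3, each receiver with $T_i\le t$ ends the block in state 0 with conditional probability at least $q(1-\lambda^t)\ge q(1-n^{-1/8})$, independently of the others. Chebyshev's inequality now shows that, in steady state, a block starts with
$$b\ge n':=\lfloor qn-3n^{15/16}\rfloor$$
with probability $1-O(n^{-1/16})$. Since $G\succeq W/a$,
$$a\bar T(n,K)\ge a\bar T(n,1)\ge\big(1-O(n^{-1/16})\big)H_{n'}=\log n+\Delta(\gamma)-o(1).$$
Lemma 4 with $\varepsilon=n^{-1/4}$ gives $aB_K(\log n+d)\le\log n+d+o(1)$. As $d<\Delta(\gamma)$, we get $\bar T(n,K)>B_K(\log n+d)$ for all large $n$. ∎

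### B. Proof of Theorem 2

The second inequality in (4) follows from (8), because $s<a$ and $H_{n-1}>\log n$. The first was proved above for $\lambda\le0$, so let $\lambda>0$.

In steady state $b\le n-1$. Lemma 2 and the bound $H_{n-1}-\log n\le1-1/n$ give
$$s\bar T-\theta K\le H_{n-1}-\delta\Big(1-\frac1n\Big)\le\log n+(1-\delta)(H_{n-1}-\log n).$$
Use $1-\delta\le s/a$, divide by $s$, and take the infimum over $\theta$. This proves (4). The last assertion of Lemma 1 then gives the upper bound in (5).

For sharpness, fix $n$ and $p\in(0,1)$, and let $r\to0$, so that $\gamma\to0$. Consider blocks of size one in steady state. Let $\omega$ be the probability that a block starts with at least two channels in state 1. If a block ends with at least two channels in state 1, then one of the following occurs.

- All receivers succeed in the first slot. This has probability at most $(1-p)\omega+r$.
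- There are $i\ne j$ with $T_i\ge2$ and $X_{j,T_i}=1$. Given $\mathcal E$, we have $\mathbb P(X_{jt}=1)\le\gamma+\lambda^t$, and $\mathbb P(T_i=t)\le r$ for $t\ge2$. By independence, each pair contributes at most $\gamma+r/(1-\lambda)=2\gamma$.

Stationarity gives $\omega\le(1-p)\omega+r+2n^2\gamma$, so $\omega\to0$. With probability $1-\omega$, a block starts with $n-1$ channels in state 0. Therefore
$$a\bar T(n,K)\ge a\bar T(n,1)\ge(1-\omega)H_{n-1}.$$
Lemma 4 with $\varepsilon=\sqrt p$ now yields, for every $u>0$,
$$\limsup_{r\to0}\frac{B_K(u)}{\bar T(n,K)}\le\frac{u+K\sqrt p}{(1-\sqrt p)H_{n-1}}.$$
The right side tends to $u/H_{n-1}$ as $p\to0$. This excludes every $u<H_{n-1}$, and the choice $u=\log n$ gives the lower bound in (5). ∎

### C. Proof of Theorem 3

*Upper bound.* Fix $\theta>0$, an initial state and a receiver $i$. Write $s=s(\theta)$ and $V_t=st-\theta\sum_{j=1}^tX_{ij}$. If $h$ is the positive right eigenvector of $\Pi_{-\theta}$, then $e^{V_t}h(Z_{it})$ is a positive martingale.

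Let $\sigma$ be the first time $t\ge1$ with $Z_{it}=0^l$, and put
$$\zeta_i=\sup\{V_t-V_\sigma:\ t\ge\sigma,\ Z_{it}=0^l\}\ge0.$$
The factor $h(Z_{it})$ takes the same value at all these times. The maximal inequality for positive martingales therefore gives $\zeta_i\preceq W$.

We now count the slots in $[1,T_i]$. A slot with $Z_{it}\ne0^l$ comes at most $l-1$ slots after a success, possibly its own. Successes before the block account for at most $l-1$ such slots. The first $K-1$ successes of the block account for at most $l$ each, and the last accounts for one. The total is at most $lK$.

If any slots in $[1,T_i]$ have $Z_{it}=0^l$, let $\sigma'<T_i$ be the last one. The interval $(\sigma,\sigma']$ contains at most $K-1$ successes, so $s(\sigma'-\sigma)\le\theta(K-1)+\zeta_i$. Since $s\le\theta$, the number of these slots is at most $\sigma'-\sigma+1\le(\theta K+\zeta_i)/s$. Thus
$$T_i\le lK+(\theta K+\zeta_i)/s.\tag{11}$$

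Given $\mathcal E$, the $\zeta_i$ are independent, so $\mathbb E\max_i\zeta_i\le H_n$. Now (11) and (8) give $\bar T\le lK+B_K(H_n)$, which is (6). Since $H_n\le3\log n$ and $B_K(\log n)\ge K$, Lemma 1 gives $\bar T\le(l+3)B_K(\log n)$. Hence $\kappa_l\le l+3$.

*Lower bound.* The long-run fraction of slots at which no receiver begins $l$ consecutive erasures is $(1-\pi(0^l))^n$. A block that begins in any other slot lasts at least $l+1$ slots. Every channel with memory $l$ therefore satisfies
$$\eta(n,1)\le\frac1{l+1}+\big(1-\pi(0^l)\big)^n.\tag{12}$$

We construct a channel for which $\mathcal R$ is nevertheless close to one. We may assume $l\ge12$. Let $k=\lfloor l/2\rfloor-1$, and consider the cyclic word
$$w=0^l\,1\,0\,1^2\,0\,1^3\cdots0\,1^k.$$
Its windows of length $l$ are all distinct, as the following two cases show.

- A window that contains $00$ either equals $0^l$ or contains $001$ or $100$. Each of these patterns occurs once in $w$.
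- A window without $00$ contains a pattern $01^j0$ with $1\le j\le k$, because $l\ge2k+2$. Each such pattern also occurs once in $w$.

Let $\beta$ be the density of ones in $w$. The word has $k(k+1)/2$ ones and $l+k-1\le3k+2$ zeros, so
$$(l+1)(1-\beta)\le\frac{4(k+2)(3k+2)}{k^2+7k+4}\le12.$$

Prescribe a next symbol for each state in $\{0,1\}^l$. At a window of $w$, follow $w$. At any other state, follow a shortest path to the set of windows of $w$. Let the channel output the prescribed symbol with probability $1-\varepsilon$, and the other symbol with probability $\varepsilon$. For $0<\varepsilon<1$, this is an irreducible aperiodic chain.

At $\varepsilon=0$ the only cycle is $w$. So $s(\theta)=\beta\theta$, and the unique stationary law is uniform on the windows of $w$. By continuity, as $\varepsilon\to0$ we have $s(\theta)\to\beta\theta$ for each $\theta$, and $\pi(0^l)\to1/|w|$. Lemma 1 then gives $\liminf_{\varepsilon\to0}\mathcal R(c)\ge\beta$ for every $c>0$.

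Apply (12), letting first $\varepsilon\to0$ and then $n\to\infty$. We conclude that $\kappa_l\ge(l+1)\beta\ge l-11$. ∎

### D. Proof of Theorem 4

Start all channels from $\pi$, and let $N_t$ count the successes of one channel in $t$ slots. We first recall the usual spectral estimate (cf. [7]).

Fix $\theta>0$, and put
$$D=\mathrm{diag}(1-\phi+\phi e^{-\theta}),\qquad Q=D^{1/2}\Pi D^{1/2},\qquad f=D^{1/2}\mathbf 1.$$
On $L^2(\pi)$, the operator $Q$ is self-adjoint with norm $e^{-s}$, where $s=s(\theta)$. Since $\Pi$ has nonnegative eigenvalues, $\langle x,\Pi x\rangle\ge\langle x,\mathbf 1\rangle^2$ for every $x$. Taking $x=D\mathbf 1$ gives $\langle f,Qf\rangle\ge\|f\|^4$, and so $\|f\|^2\le e^{-s}$. Hence
$$\mathbb Ee^{-\theta N_t}=\langle f,Q^{t-1}f\rangle\le e^{-st}.$$

Take $t=\lfloor B_K(u)\rfloor\ge1$. By (8), we can choose $\theta$ with $\theta K+u<s(t+1)$. Using $s\le\theta$,
$$\mathbb P(N_t\le K-1)\le e^{\theta(K-1)-st}\le e^{\theta K-s(t+1)}\le e^{-u}.$$

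Cut time into frames of $t$ slots. With probability at least $(1-e^{-u})^n$, every receiver gets at least $K$ packets in a given frame. The block in progress at the first slot of that frame then ends within the frame. Therefore $\eta(n,K)\ge(1-e^{-u})^nK/t$, which implies (7).

For $u=2\log n$ we have $(1-n^{-2})^n\ge9/16$, and Lemma 1 gives $\mathcal R(K/u)\ge\frac12\mathcal R(K/\log n)$. This yields the constant $32/9$. The choice $u=\log n+\log\log n$ yields the last assertion in the same way. ∎

## VII. Conclusion

With channel memory, a finite rateless broadcast system can be slower than its large-network limit. On Gilbert–Elliott channels this is possible exactly when the capacity is below $1-e^{-C_E}$, and the worst factor is $1/\log2$. With memory $l$ the worst factor is $l+O(1)$, whereas reversible modulation with nonnegative eigenvalues keeps it bounded.

We have not determined whether the stronger comparison (1) holds on all Gilbert–Elliott channels with $\gamma\ge\gamma^*$. The best constant in Theorem 4 also remains open; it lies between $1/\log2$ and $32/9$.
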